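# L-Estimation for Linear Models with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression quantiles, and the trimmed L-estimators built from them, are studied when the number $p$ of regressors satisfies $p(\log n)^{20}/n\to0$. The observations are i.i.d., with linear conditional quantiles and regular conditional densities. The covariates are sub-exponential and contain a suitably smooth independent component, whose size may tend to zero; every log-concave design qualifies. After a nonrandom shift, each contrast has the classical Bahadur representation with remainder $r_n=(p/n)^{1/4}(\log n)^5$, uniformly over levels bounded away from 0 and 1. If the smooth component is not small, integration against a weight function of bounded variation reduces the remainder to $r_n^2$. The shift cancels for symmetric errors and weights, and it is negligible for slopes when the errors are i.i.d. and the design is log-concave. The proofs rest on an exact identity in law between a randomly perturbed quantile regression and a smooth convex problem.

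KEYWORDS: Regression quantiles, L-estimation, increasing dimension, Bahadur representation, log-concavity.

## 1. Introduction

We study the regression L-estimators of Koenker and Portnoy (1986) when the number of parameters may come within a power of $\log n$ of the sample size.

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbf R^p\times\mathbf R$, whose law and dimension may depend on $n$. Suppose that the $\theta$th conditional quantile of $y$ is $x'\beta(\theta)$ for $\theta\in\Theta=[\epsilon,1-\epsilon]$. Heteroscedasticity is allowed, but the main example is

$$y_i=x_i'\beta+u_i,\qquad x_i=(1,\tilde x_i),\tag{1.1}$$

with errors drawn from a fixed distribution $F$ independently of the design. The regression quantiles $\hat\beta(\theta)$ of Koenker and Bassett (1978) solve

$$\min_b\sum_i\rho_\theta(y_i-x_i'b),\qquad \rho_\theta(u)=u\{\theta-I(u<0)\}.\tag{1.2}$$

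A measurable choice of solutions and a finite signed measure $\nu$ on $\Theta$ define the L-estimator

$$\tilde\beta=\int\hat\beta(\theta)\,\nu(d\theta).\tag{1.3}$$

The uniform law on $[\alpha,1-\alpha]$ gives the trimmed mean $\tilde\beta_\alpha$.

Koenker and Portnoy turned to (1.3) partly because trimmed least squares strayed from its limit theory when $p/n$ was not small. Their own theory holds $p$ fixed, so it leaves open how many regressors these estimators can tolerate.

For least squares, vanishing leverage gives normal contrasts (Huber 1973), and in balanced designs this means $p/n\to0$. For smooth M-estimators, Portnoy (1985) and Mammen (1989) reach roughly $p=n^{2/3}$. For regression quantiles, Welsh (1989) and He and Shao (2000) reach roughly $n^{1/3}$; see Belloni et al. (2019) for the whole process. Smoothing the loss gives $n^{3/8}$ (He et al. 2023). When $p/n$ has a positive limit the classical variance is no longer correct (El Karoui et al. 2013). In that regime Thrampoulidis et al. (2018) treat nonsmooth losses with Gaussian designs, while the normal limits of Lei et al. (2018) and Louart (2026) allow other designs but assume smoothness and curvature. We know of no published Bahadur representation for (1.2) with general dependent covariates that is informative when $p$ exceeds $\sqrt n$.

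Beyond that point a leverage condition cannot suffice. In a one-way layout with $p$ cells of equal even size, the solutions of (1.2) at $\theta=1/2$ spread over about $p/\sqrt n$ standard errors of the average cell effect. We use instead a small amount of smooth randomness in the design.

Observations far from the fitted plane enter (1.2) only through a linear term, a fact exploited computationally by Portnoy and Koenker (1997). This term contains nearly Gaussian noise, which we reassign to the scores of the nearby observations. The law of a convex regression estimator depends only on the one-point marginals of its scores (Lemma 2.3). The noisy step functions can therefore be replaced by smooth functions with no error at all. The smooth problem is then handled by deleting one observation at a time, as in El Karoui et al. (2013).

Section 2 proves the uniform representation and bounds its centering. Section 3 treats L-estimators, their smaller remainder, and their studentization. No attempt is made to minimize powers of $\log n$.

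## 2. A Uniform Bahadur Representation with Many Regressors

By equivariance we take $Exx'=I$. An intercept, if present, remains the first coordinate, so that $Ex=\iota=(1,0,\dots,0)'$. The numbers $K\ge1$ and $\epsilon>0$ are fixed, $C$ denotes constants not depending on $n$, and $c$ is a nonrandom unit vector. We write $L=\log n$ and assume throughout that

$$r_n=(p/n)^{1/4}L^5\to0 .$$

The basic conditions are these.

**X1:** $P(|c'x|>t)\le2e^{-t/K}$ for all $c$ and $t>0$.

**X2:** $x=v+Ae$, where $v$ and $e$ are independent, $Ee=0$, $Eee'=I$, and $A$ is nonrandom. All but at most $K$ eigenvalues of $AA'$ are at least $r_n^2$. For independent copies of $e$ and all $m\le n$,

$$d_{TV}\{m^{-1/2}(e_1+\dots+e_m),\,N(0,I)\}\le KL\sqrt{p/m}.\tag{2.1}$$

**F:** The conditional distribution function $F(\cdot\mid x)$ of $y$ is continuous. For each $\theta\in\Theta$, $F(x'\beta(\theta)\mid x)=\theta$, and within distance $1/K$ of $x'\beta(\theta)$ there is a $K$-Lipschitz density $f(\cdot\mid x)$ with values in $[1/K,K]$.

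Two more conditions are used only where stated.

**X3:** There is an intercept, and X2 holds with $AA'\succeq K^{-1}(I-\iota\iota')$.

**X4:** $x=(1,\tilde x)$, and $\operatorname{Var}h(\tilde x)\le KL\,E|\nabla h(\tilde x)|^2$ for locally Lipschitz $h$.

All four design conditions hold when $x=(1,\tilde x)$ with $\tilde x$ log-concave (Lemma 2.4). Also, any design satisfying X1 satisfies X2 once independent Gaussian noise of standard deviation $2r_n$ is added to its nonconstant coordinates and the result is restandardized.

The variables $U_i=F(y_i\mid x_i)$ are uniform and may be taken independent of $(v_i,e_i)$. Put

$$\xi_i=\frac{x_i}{\sqrt n},\qquad S(\theta)=\sum_i\xi_i\{\theta-I(U_i\le\theta)\},\qquad D(\theta)=E[f(x'\beta(\theta)\mid x)\,xx'].$$

By F, the functions $x'\beta(\theta)$, $\beta(\theta)$ and $D(\theta)$ are $C$-Lipschitz in $\theta$. We also need the scales

$$R=\sqrt p\,L,\qquad s_n=\sqrt{p/n}\,L^3,\qquad z_n=\epsilon s_n/(8K).$$

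An event is *negligible* if its probability is $O(n^{-a})$ for every $a$, uniformly in indices such as $\theta$, $c$ and $i$. Its complement holds *with overwhelming probability* (w.o.p.). For example, $\max|\xi_i|\le s_n/L$ w.o.p. Polynomially many negligible events have a negligible union. The Cauchy–Schwarz and Markov inequalities give two further rules.

**N1:** If variables with second moments bounded by a power of $n$ are each at most $b$ w.o.p., then their averages and conditional expectations are at most $b+n^{-10}$ w.o.p.

**N2:** Let $\zeta$ be conditionally normal with covariance $\Sigma$, and let $a$ be conditionally fixed with $a'\Sigma^{-1}a\le C$ w.o.p. An event that is negligible for $\zeta$ is negligible for $\zeta+a$.

*Lemma 2.1.* Under X1 and F, w.o.p. every solution of (1.2), for every $\theta\in\Theta$, satisfies $\sqrt n\,|\hat\beta(\theta)-\beta(\theta)|\le R$.

*Proof.* Let

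$$\mathcal L_\theta(\delta)=\sum_i\{\rho_\theta(y_i-x_i'\beta(\theta)-\xi_i'\delta)-\rho_\theta(y_i-x_i'\beta(\theta))\}.$$

For $|\delta|=R$ we have $E\mathcal L_\theta(\delta)\ge R^2/(2K)-CR^3/\sqrt n$. The $i$th summand is bounded by $|\xi_i'\delta|$, so Bernstein's inequality gives $P\{\mathcal L_\theta(\delta)<R^2/(4K)\}\le e^{-pL^2/C}$. A net of mesh $n^{-3}$ in $(\theta,\delta)$ has at most $e^{CpL}$ points, and w.o.p. the function is $Cn^2$-Lipschitz on this set. Thus w.o.p. every $\mathcal L_\theta$ is positive on the sphere, and convexity finishes the proof. □

Let $B_n(\theta)$ be the expectation of $\hat\beta(\theta)-\beta(\theta)$, where the solution nearest $\beta(\theta)$ is used and the difference is set to zero if its norm exceeds one.

*Theorem 2.1.* Under X1, X2 and F, for each $c$, w.o.p.

$$\left|c'\left[\sqrt n\{\hat\beta(\theta)-\beta(\theta)-B_n(\theta)\}-D(\theta)^{-1}S(\theta)\right]\right|\le r_n\tag{2.2}$$

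for all $\theta\in\Theta$ and all solutions of (1.2).

In particular (2.2) holds for all $p$ coordinates at once. For $p=1$ the order $n^{-1/4}$ cannot be improved (Kiefer 1967).

We first describe a local version of (1.2). Fix $\theta$ and subtract $x_i'\beta(\theta)$ from $y_i$. Write $f_i=f(0\mid x_i)$ and $\psi_i=\theta-I(U_i\le\theta)$. Given a width $s\in[s_n,L^{-2}]$, call $i$ *near* if

$$\theta-\theta s<U_i\le\theta+(1-\theta)s,$$

and *far* otherwise. Let $N$ be the set of near indices. The variable $\psi_i$ has mean zero conditionally on either status, and a far observation has $|y_i|>2z_n$.

Let $\varsigma$ be the odd function whose derivative equals 1 on $[0,z_n]$, falls linearly to 0 at $2z_n$, and vanishes thereafter. For $i\in N$ define the nondecreasing score

$$a_i(z)=I\{y_i\le\varsigma(z)\}-\theta+f_i\{z-\varsigma(z)\}/s.$$

The *local problem with tilt* $\zeta$ is

$$\min_\delta\ \sum_{i\in N}\int_0^{\xi_i'\delta}a_i(z)\,dz-\zeta'\delta,\tag{2.3}$$

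and $\delta^\circ$ denotes its solution of least norm. Put $W=\sum_{i\notin N}\xi_i\psi_i$. When $\zeta=W+t$, the objective in (2.3) equals $\mathcal L_\theta(\delta)-t'\delta$ on the open set $\{\max_i|\xi_i'\delta|<z_n\}$. A solution of (2.3) in that set therefore minimizes $\mathcal L_\theta(\delta)-t'\delta$ globally.

A *Gaussian scheme* of width $s$ is the following model for the data in (2.3).

- There are independent variables $\omega_1,\dots,\omega_n$. With probability $s$ the index $i$ is near, $\omega_i=x_i$ has the design law, and we set $b_i=0$, $\Gamma_i=0$. Otherwise $\omega_i$ consists of a vector $b_i$ and a matrix $0\preceq\Gamma_i\preceq I$.
- Each $b_i$ has mean zero and satisfies X1 with a constant $C$ in place of $K$.
- Given $\omega=(\omega_i)$, the near responses are independent with their original conditional laws. The tilt $\zeta$ is independent of them and normal, with mean $n^{-1/2}\sum b_i$ and covariance $\Sigma=\Gamma_0+n^{-1}\sum\Gamma_i$. Here $0\preceq\Gamma_0\preceq I$ is nonrandom, and $\Sigma\succeq4sI$ w.o.p.

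Set $\eta=s_n/\sqrt s$, so that $\eta\le\sqrt{s_n}\to0$. The matrix Bernstein inequality (Tropp 2012) gives, w.o.p.,

$$\Big\|s^{-1}\sum_N\xi_i\xi_i'-I\Big\|\le\eta,\qquad\Big\|s^{-1}\sum_Nf_i\xi_i\xi_i'-D\Big\|\le\eta.\tag{2.4}$$

Indeed, after truncation at $|\xi_i|\le s_n/L$, both the norms of the summands and their total variance are $O(\eta^2/L^2)$. When (2.4) holds and $\Sigma\succeq3sI$, we may write

$$\zeta=\zeta_1-\sum_N\xi_ig_i.\tag{2.5}$$

Here the $g_i$ are standard normal and independent of each other, of $(\omega,\zeta_1)$ and of the responses. Given $\omega$, the vector $\zeta_1$ is normal with covariance between $sI$ and $2I$. On the remaining negligible set of $\omega$ we set all quantities to zero. Since $a_i(z)=f_iz/s+O(1)$, we have $|\delta^\circ|\le C(|\zeta|+\sum_N|\xi_i|)$, which supplies the moments needed in N1.

*Proposition.* Assume X1 and F. In a Gaussian scheme let $\mu=E\delta^\circ$ and $Y=c'(\delta^\circ-D^{-1}\zeta-\mu)$. Then w.o.p.:

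(a) $|\delta^\circ|\le CR$, while $\max_N|\xi_i'\delta^\circ|$ and $\max_i|b_i'\delta^\circ|/\sqrt n$ are $o(z_n)$;

(b) $|Y|\le CL^3\sqrt s$;

(c) $|E(Y\mid\omega,\zeta_1)|\le CL^3\eta$.

The Proposition is proved below. The next lemma transfers its conclusions to the actual sample. Choose $k=\lfloor L^{3/2}\rfloor$ disjoint blocks, each of $\lfloor n/L^2\rfloor$ indices. Let $P_l$ be the law obtained by making $e_i$ standard normal for the far indices in block $l$.

*Lemma 2.2.* Assume X2. Consider an event that involves the far responses only through the $\psi_i$. Suppose it involves the $e_i$ of the far indices in the blocks only through two sums, one over all such indices above the window and one over those below. If the event is negligible under the $P_l$, it is negligible under $P$.

*Proof.* Condition on everything else. W.o.p. each block has at least $n/(CL^2)$ far indices of each kind. By (2.1), the law $\nu_l$ of the pair of sums from block $l$ is then within total variation $1/2$ of its Gaussian counterpart $\nu_l^*$. Hence $\nu_l\le\nu_l^*+\pi_l$, where $\pi_l\le\nu_l$ has mass at most $1/2$. Applying this to successive factors gives

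$$\nu_1*\dots*\nu_k\le\sum_l\nu_1*\dots*\nu_l^**\dots*\nu_k+\pi_1*\dots*\pi_k.$$

The last measure has mass at most $2^{-k}$. □

*Proof of Theorem 2.1.* Fix $\theta$ and take $s=s_n$. Let $\Pi$ project onto the span of $c$ and the eigenvectors excepted in X2. Its rank is at most $K+1$. Draw $t\sim N(0,4s_n\Pi)$ independently of the data, and use the tilt $\zeta=W+t$.

Under $P_l$ this is a Gaussian scheme. A far index has $(b_i,\Gamma_i)=(\psi_iv_i,\psi_i^2AA')$ in block $l$ and $(\psi_ix_i,0)$ elsewhere. The vector $v=E(x\mid v)$ inherits sub-exponential tails. Finally, $\Sigma\succeq4s_nI$ w.o.p. because $r_n^2/L^2\gg s_n$. By exchangeability $\mu$ does not depend on $l$.

Apply the Proposition and Lemma 2.2, using blocks that avoid $j$ when bounding $\xi_j'\delta^\circ$. Both $|t|$ and $|\Pi D^{-1}(S-W)|$ are $O(L\sqrt{s_n})$ w.o.p. Therefore w.o.p. $\mathcal L_\theta(\delta)-t'\delta$ has a minimizer $\delta_t$ with

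$$|\delta_t|\le CR,\qquad|\Pi(\delta_t-D^{-1}S-\mu)|\le CL^3\sqrt{s_n}.\tag{2.6}$$

So w.o.p. the data are such that (2.6) holds for a set of $t$ of probability at least $1-1/n$.

We remove $t$ by convexity. Suppose $\hat\delta$ minimizes $\mathcal L_\theta(\delta)-t_0'\delta$, where $|t_0|\le n^{-2}$ and $|\hat\delta|\le2R$. Put $\Delta=\Pi(\hat\delta-D^{-1}S-\mu)$. Since $\Pi$ has bounded rank, the set

$$\{t:\ t'\Delta\ge|t||\Delta|/2,\ |t|\ge\sqrt{s_n}\}$$

has probability at least $1/C$, and so contains a point satisfying (2.6). Comparing the two minimizations gives $(t-t_0)'(\delta_t-\hat\delta)\ge0$. Consequently

$$|t||\Delta|/2\le C|t|L^3\sqrt{s_n}+CRn^{-2},$$

and $|\Delta|\le CL^3\sqrt{s_n}$.

Moving the level from $\theta$ to $\theta'$ adds the tilt $t_0=(\theta'-\theta)\sum\xi_i$. By Lemma 2.1, the last bound thus covers all solutions at all levels in $\Theta$ within $n^{-4}$ of $\theta$. W.o.p. at most $L$ of the $U_i$ lie in that interval, so $S$ varies there by $O(s_n)$. The variation of $\beta$ and $D$ is $O(n^{-4})$. Hence w.o.p., throughout the interval,

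$$\left|c'\left[\sqrt n\{\hat\beta(\theta')-\beta(\theta')\}-D(\theta')^{-1}S(\theta')-\mu\right]\right|\le CL^3\sqrt{s_n}=o(r_n).$$

Taking expectations gives

$$|c'\{\sqrt nB_n(\theta')-\mu\}|=o(r_n).\tag{2.7}$$

A union bound over $n^4$ intervals proves (2.2). □

The Proposition depends on the following identity. In one dimension it is the familiar relation between a monotone estimating function and its root (Huber 1964).

*Lemma 2.3.* Fix vectors $\xi_i$ and $\zeta$. Let $(\alpha_i)$ and $(\tilde\alpha_i)$ be finite families of independent random nondecreasing right-continuous functions on $\mathbf R$. Suppose $\alpha_i(z)$ and $\tilde\alpha_i(z)$ have the same law for each $i$ and each $z$. If

$$\sum_i\int_0^{\xi_i'\delta}\alpha_i(z)\,dz-\zeta'\delta$$

and its counterpart for $(\tilde\alpha_i)$ almost surely attain their minima, then their minimizers of least norm have the same law.

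*Proof.* Add $\tau|\delta|^2$ with $\tau>0$, and condition on all functions except the $i$th. We may assume $\xi_i\ne0$. The remaining terms form a strongly convex function. On the hyperplane $\xi_i'\delta=z$ it has minimum value $\Lambda(z)$, attained at a unique point $\delta(z)$. The full minimizer is $\delta(\hat z)$, where $\hat z$ minimizes $\Lambda(z)+\int_0^z\alpha_i$. Now

$$\hat z\le z\iff\Lambda'(z+)+\alpha_i(z)\ge0.$$

Replacing $\alpha_i$ by an independent copy of $\tilde\alpha_i$ therefore preserves the law of the minimizer. Replace the functions one at a time and let $\tau\downarrow0$. □

*Proof of the Proposition.* There are four steps.

*Smoothing.* By (2.5), problem (2.3) has scores $a_i+g_i$ and tilt $\zeta_1$. Given $\omega$, the indicator in $a_i(z)$ has success probability

$$q_i(z)=\theta+\{F(\varsigma(z)\mid x_i)-\theta\}/s\ \in[\epsilon/2,1-\epsilon/2].$$

With $\Phi$ and $\phi$ the standard normal distribution function and density, define $T=T(q,g)$ by

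$$(1-q)\Phi(T)+q\Phi(T-1)=\Phi(g).$$

Then $T(q,g_i)$ is distributed as a Bernoulli$(q)$ variable plus an independent standard normal. Thus $a_i(z)+g_i$ has the law of

$$\tilde a_i(z)=T(q_i(z),g_i)-\theta+f_i\{z-\varsigma(z)\}/s.$$

Put $\Psi(\delta)=\sum_N\xi_i\tilde a_i(\xi_i'\delta)$. By Lemma 2.3, given $(\omega,\zeta_1)$,

$$\delta^\circ\ \text{has the same law as}\ \tilde\delta=\Psi^{-1}(\zeta_1).\tag{2.8}$$

*The Jacobian.* We have $g\le T\le g+1$. With $\kappa=(1-q)\phi(T)+q\phi(T-1)$,

$$T_q=\{\Phi(T)-\Phi(T-1)\}/\kappa,\qquad T_g=\phi(g)/\kappa.$$

Since $\kappa\ge C^{-1}\max_{[T-1,T]}\phi$, both derivatives lie in $(0,C]$. Also $T_q\ge1/C$ when $|g|\le1$, and a further differentiation gives $|T_{qq}|\le C(1+|g|)$. From $ET(q,g_i)=q$ we get $ET_q=1$ and $E(\tilde a_i(0)\mid\omega)=0$.

The Jacobian of $\Psi$ is $M(\delta)=s^{-1}\sum_Nd_i(\xi_i'\delta)\xi_i\xi_i'$, where

$$d_i(z)=T_q(q_i(z),g_i)\,f(\varsigma(z)\mid x_i)\,\varsigma'(z)+f_i\{1-\varsigma'(z)\}.$$

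The functions $d_i$ lie in $(0,C]$, exceed $1/C$ if $|g_i|\le1$, and satisfy $E(d_i(z)\mid\omega)=f_i+O(s_n)$. They are constant for $|z|\ge2z_n$ and have Lipschitz constant $C(1+|g_i|)/s_n$.

Let $w=D^{-1}c$. We claim that w.o.p., for all $\delta\in\mathbf R^p$,

$$C^{-1}I\preceq M(\delta)\preceq CI,\qquad|\{M(\delta)-D\}w|\le C\eta.\tag{2.9}$$

The first assertion follows from (2.4) and its analogue for the indices with $|g_i|\le1$. For the second, condition on an $\omega$ satisfying (2.4) and $\max_N|w'\xi_i|\le CL^2/\sqrt n$. For fixed $\delta$ and a fixed unit vector $u$, Hoeffding's inequality gives

$$P\{|u'[M(\delta)-E(M(\delta)\mid\omega)]w|>\eta\mid\omega\}\le2e^{-\eta^2ns/(CL^4)}=2e^{-pL^2/C}.$$

The hyperplanes $\xi_i'\delta=j/n^2$, $|j|\le n^2$, divide $\mathbf R^p$ into at most $e^{CpL}$ cells. If $\max|g_i|\le L$, then $M$ varies by $o(\eta)$ on each cell. Take one $\delta$ from each cell and a $1/2$-net of vectors $u$. Since $\|E(M(\delta)\mid\omega)-D\|\le C\eta$, the claim follows.

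On the event (2.9), $\Psi^{-1}$ is $C$-Lipschitz, and $H(\zeta)=c'\Psi^{-1}(\zeta)-w'\zeta$ satisfies

$$|\nabla H|=|M^{-1}(D-M)w|\le C\eta.\tag{2.10}$$

The coordinates of $\zeta_1$ and $\Psi(0)$ have bounded second moments and are $O(L)$ w.o.p. Hence $|\tilde\delta|\le CR$ w.o.p., and $E|\tilde\delta|^2\le Cp$.

*Deleting an index.* A superscript $(i)$ denotes the scheme with index $i$ removed. The preceding bounds apply to it as well. We couple it with the full scheme as follows.

- If $i$ is far, put $\xi^*=n^{-1/2}(b_i+\Gamma_i^{1/2}\gamma_i)$ with $\gamma_i$ an independent standard normal vector. Set $\zeta_1=\zeta_1^{(i)}+\xi^*$ and $l_i=1$.
- If $i$ is near, put $\xi^*=\xi_i$ and $\zeta_1^{(i)}=\zeta_1-\gamma_i\xi_i$, with $\gamma_i$ an independent standard normal scalar. Set $\lambda_i=\tilde a_i(\xi_i'\tilde\delta)$ and $l_i=\gamma_i-\lambda_i$.

In both cases the covariances match, so $(\Psi^{(i)},\zeta_1^{(i)})$ is independent of $(\omega_i,\xi^*)$. (On the negligible set where (2.5) is unavailable, draw $\zeta_1^{(i)}$ separately.) Moreover

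$$\Psi^{(i)}(\tilde\delta)=\zeta_1^{(i)}+l_i\xi^*.\tag{2.11}$$

By independence, w.o.p. $|\xi^{*\prime}\tilde\delta^{(i)}|\le CRL^{3/2}/\sqrt n=o(s_n)$, and the same holds for $b_i'\tilde\delta^{(i)}/\sqrt n$. Also $|\xi^*|\le Cs_n/L$ w.o.p. For near $i$, (2.11) then gives

$$|\lambda_i|\le|g_i|+1+C|\xi_i'\tilde\delta|/s\le CL+C(s_n^2/s)|l_i|.$$

Since $s_n^2/s\to0$, w.o.p.

$$|l_i|\le CL,\qquad|\tilde\delta-\tilde\delta^{(i)}|\le Cs_n.\tag{2.12}$$

Together with (2.8), this proves (a).

*Concentration.* Let $\chi_i=I(i\in N)$. By (2.11),

$$H(\zeta_1)-H^{(i)}(\zeta_1^{(i)})=\int_0^{l_i}\xi^{*\prime}\nabla H^{(i)}(\zeta_1^{(i)}+l\xi^*)\,dl-\chi_i\lambda_iw'\xi_i.$$

At $l=0$ the integrand is $O(\eta L^2/\sqrt n)$ w.o.p., by independence and (2.10). By N2 the same holds for each fixed $|l|\le CL$, because $|l\xi^*|^2/s\le Cs_n$. Rule N1 lets us integrate this bound. By (a), $\lambda_i=\tilde a_i(0)+O(s_n/s)$ w.o.p., and $\tilde a_i(0)$ has conditional mean zero.

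Put $m=E(H(\zeta_1)\mid\omega)$. Using $s_n/s=\eta/\sqrt s$ and $L\le s^{-1/2}$, we obtain, w.o.p.,

$$|m-m^{(i)}|\le Cn^{-1/2}L^2\eta\,(1+\chi_i/\sqrt s).\tag{2.13}$$

Reveal the $\omega_i$ in order. Since $m^{(i)}$ does not depend on $\omega_i$, the $i$th martingale difference of $m$ is also that of $m-m^{(i)}$. It therefore obeys (2.13) w.o.p., with a larger $C$. Truncate the differences at these bounds and recenter them; w.o.p. this changes their sum by $O(n^{-9})$. Their conditional variances now sum to $O(L^4\eta^2)$, and each difference is $O(L^2\eta/\sqrt{ns})$. Bernstein's inequality for martingales gives $|m-Em|\le CL^3\eta$ w.o.p. Here $Em=c'\mu+O(n^{-9})$, because the $b_i$ are centered.

Next, average $H$ over those $g$ for which (2.9) holds. The result is $C\eta$-Lipschitz in $\zeta_1$. Gaussian concentration puts $E(H(\zeta_1)\mid\omega,\zeta_1)$ within $CL\eta$ of $m$ w.o.p. This proves (c), by (2.8) and $E(\zeta\mid\omega,\zeta_1)=\zeta_1$.

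Finally, $T_g\le C$ and (2.4) show that $\tilde\delta$ is $C\sqrt s$-Lipschitz in $g$ on the set (2.9). Extend $c'\tilde\delta$ to a Lipschitz function of all $g$ and apply Gaussian concentration again. It lies within $CL\sqrt s$ of its conditional mean w.o.p., and $|w'(\zeta-\zeta_1)|\le CL\sqrt s$ w.o.p. Since $\eta\le\sqrt s$, (b) follows. □

It remains to determine when the centering can be ignored.

*Theorem 2.2.* Under X1, X2 and F, for large $n$ and all $\theta\in\Theta$:

(i) $\sqrt n\,|B_n(\theta)|\le Cp/\sqrt n+r_n$.

(ii) If $y-x'\beta$ is conditionally symmetric about zero, then $\beta(\theta)+\beta(1-\theta)=2\beta$ and $B_n(\theta)+B_n(1-\theta)=0$.

(iii) In model (1.1) under X4, $\sqrt n\,|c'B_n(\theta)|\le r_n$ whenever $c'\iota=0$.

*Proof.* Part (ii) follows by reflecting $y$ in $x'\beta$. For the other parts, (2.7) shows that it suffices to bound $\mu$ in a Gaussian scheme of width $s_n$.

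Let $i$ be near, and write $z(\zeta)=\xi_i'(\Psi^{(i)})^{-1}(\zeta)$. By monotonicity, $\lambda_i>l$ exactly when $\tilde a_i(z(\zeta_1-l\xi_i))>l$. The probability of this event is unchanged if $\tilde a_i$ is replaced by $a_i+\gamma_i$. Hence, given $x_i$, the variable $\lambda_i$ has the law of $\gamma_i+\lambda^\circ$, where

$$\lambda^\circ=\sup\{l:\ a_i(z(\zeta_1^{(i)}-l\xi_i))>l\}.$$

W.o.p. the argument of $a_i$ here lies in $[-z_n,z_n]$ for all $|l|\le1$. In that case $\lambda^\circ\in[-\theta,1-\theta]$, and its conditional survival function on that interval is $q_i(z(\zeta_1^{(i)}-l\xi_i))$.

Define $G(z\mid x)=F(\varsigma(z)\mid x)-\theta+f(0\mid x)\{z-\varsigma(z)\}$. With $\xi=x/\sqrt n$, let

$$h_i(x)=\sqrt n\,E\int_{-\theta}^{1-\theta}G\big(\xi'(\Psi^{(i)})^{-1}(\zeta_1^{(i)}-l\xi)\mid x\big)\,dl.$$

The expectation is over the deleted scheme, restricted to the event on which the first part of (2.9) holds. Taking expectations in $\sum_N\xi_i\lambda_i=\zeta_1$ now yields

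$$\Big|n^{-1}\sum_iE[x\,h_i(x)]\Big|=O(n^{-5}).\tag{2.14}$$

The integrand defining $h_i$ equals

$$f(0\mid x)\,\xi'\tilde\delta^{(i)}+O\{(\xi'\tilde\delta^{(i)})^2+|\xi|^2\}.$$

By X1, (2.12) and $E|\tilde\delta^{(i)}|^2\le Cp$, it follows that $|E[x\,h_i(x)]-D\mu|\le C(p/\sqrt n+s_n)$. This proves (i).

In case (iii), $G$ does not depend on $x$, and $|G'-f_0|\le Cs_n$, where $f_0$ is the error density at its $\theta$th quantile. Differentiating gives

$$\nabla h_i(x)=f_0\mu+E[\varepsilon_x\tilde\delta^{(i)}]+O(s_n+|\xi|),\qquad|\varepsilon_x|\le Cs_n.$$

Let $\mu_*$ be the slope part of $\mu$. By (b) and (2.12), $E|u'\tilde\delta^{(i)}|\le C+|\mu_*|$ for unit vectors $u\perp\iota$. The gradient of $h_i(x)-f_0\mu'x$ with respect to $\tilde x$ therefore has $L^2$ norm at most $Cs_n(1+|\mu_*|)$. Condition X4 and the Cauchy–Schwarz inequality give

$$|E[\tilde x\,h_i(x)]-f_0\mu_*|\le C\sqrt L\,s_n(1+|\mu_*|).$$

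Since $\sqrt L\,s_n\to0$, (2.14) implies $|\mu_*|\le C\sqrt L\,s_n=o(r_n)$. □

*Lemma 2.4.* Let $e$ be centered with identity covariance and dimension at most $p$. Then (2.1) holds, for a suitable $K$, in either of these cases:

(i) its coordinates are i.i.d. from a fixed density of bounded variation with finite fourth moment;

(ii) it is log-concave.

In the second case $x=(1,e)$ satisfies X1–X4.

*Proof.* By Pinsker's inequality it suffices to bound the relative entropy $\mathcal H_m$ of the normalized sum by $CpL^2/m$ for $m\ge3$. In case (i) each coordinate contributes $O(1/m)$ (Bobkov et al. 2014, (1.1) and (1.5)).

In case (ii), let $d$ be the dimension and $\pi$ the density. Condition X1 is standard. Klartag (2023) bounds the Poincaré constant by $C\log(d+1)$, which gives X4. The squared Stein discrepancy of the normalized sum is then at most $\sigma^2=CdL/m$ (Courtade et al. 2019, Corollary 2.5 and Theorem 3.2). Ledoux et al. (2015) show that

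$$\mathcal H_m\le\tfrac12\sigma^2\log(1+\mathcal I_m/\sigma^2),$$

where $\mathcal I_m$ is the relative Fisher information. So a polynomial bound on $\mathcal I_m$ is enough.

For $|a|\le1/9$ we have $\pi(a)\ge e^{-Cd}\sup\pi$ (Lovász and Vempala 2007, Theorem 5.14). By log-concavity, $(1-\tau)e+\tau a$ has density at most $e^{Cd\tau}\pi$ for $\tau\le1/2$. Comparing with the case $a=0$ and letting $\tau\downarrow0$ shows that $\pi$ has total variation $O(d)$ in each coordinate direction.

A sum of three independent real variables whose densities have total variations $V_1,V_2,V_3$ has Fisher information at most $(V_1V_2+V_1V_3+V_2V_3)/2$ (Bobkov et al. 2014, Proposition 4.1). Apply this to one coordinate of $e_1+e_2+e_3$, conditionally on the other coordinates of the three vectors. Fisher information is convex and decreases under convolution, so $\mathcal I_m\le Cmd^3$. □

## 3. L-Estimators with Many Regressors

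For the estimator (1.3), put $\beta_\nu=\int\beta\,d\nu$ and $B_{n,\nu}=\int B_n\,d\nu$. Define the remainder $\mathcal R_n$ by

$$\sqrt n\,c'(\tilde\beta-\beta_\nu-B_{n,\nu})=\frac1{\sqrt n}\sum_i\varphi_i+\mathcal R_n,\tag{3.1}$$

where

$$\varphi_i=\int c'D(\theta)^{-1}x_i\{\theta-I(U_i\le\theta)\}\,\nu(d\theta).$$

*Theorem 3.1.* Under X1, X2 and F, $|\mathcal R_n|\le\|\nu\|r_n$ w.o.p. If $\operatorname{Var}\varphi_1$ is bounded away from zero, the left side of (3.1), divided by $(\operatorname{Var}\varphi_1)^{1/2}$, tends in law to $N(0,1)$. In model (1.1),

$$\operatorname{Var}\varphi_1=\iint\frac{\theta\wedge\theta'-\theta\theta'}{f(F^{-1}(\theta))f(F^{-1}(\theta'))}\,\nu(d\theta)\,\nu(d\theta').\tag{3.2}$$

If $\nu$ has total mass one, the normal limit holds with $\beta$ in place of $\beta_\nu+B_{n,\nu}$ in each of two cases:

(i) $y-x'\beta$ is conditionally symmetric about zero and $\nu$ is symmetric about $1/2$;

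(ii) model (1.1) and X4 hold, and $c'\iota=0$.

*Proof.* Integrate (2.2). The $\varphi_i$ are i.i.d. and centered with bounded third moments, so Lyapunov's theorem applies. The last assertion is Theorem 2.2. □

Formula (3.2) is the variance found by Koenker and Portnoy for fixed $p$. Their remainder, like the one just obtained, is inherited from a single quantile. It can be much reduced, because remainders at separated levels are nearly uncorrelated.

*Theorem 3.2.* Assume X1, X3 and F. Let $\nu(d\theta)=J(\theta)\,d\theta$, where $J$ is a fixed function of bounded variation vanishing outside $[2\epsilon,1-2\epsilon]$. Then

$$\mathcal R_n=O_p(r_n^2)=O_p\big(\sqrt{p/n}\,(\log n)^{10}\big).$$

*Proof.* The auxiliary tilt used for Theorem 2.1 is too costly here, so we obtain one from the integration itself. Let $\gamma$ be an independent standard normal variable and $\bar x=n^{-1}\sum x_i$. Moving the level from $\theta$ to $\theta+\gamma/\sqrt n$ adds the tilt $\gamma\bar x$.

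Consider (2.3) with width $s_n$ and tilt $W+\gamma\bar x$. With $\gamma\iota$ in place of $\gamma\bar x$, this is a Gaussian scheme under each $P_l$. Call its centering $\mu$. Condition on the total of the Gaussian $e_i$ and on all variables other than those $e_i$. Then $\bar x$ is fixed, and by X3 the slope part of $W$ is normal with covariance at least $I/(CL^2)$ w.o.p. Since $|\gamma(\bar x-\iota)|\le s_n$ w.o.p., N2 carries (a) and (b) over to the tilt $W+\gamma\bar x$.

It also carries over uniqueness of the solution. Uniqueness holds almost surely when the tilt has a density, because a finite convex conjugate is almost everywhere differentiable. Lemma 2.2 transfers these facts to $P$. Thus w.o.p.

$$\delta^\circ=\sqrt n\{\hat\beta(\theta+\gamma/\sqrt n)-\beta(\theta)\}$$

and

$$c'\{\delta^\circ-D^{-1}(S+\gamma\bar x)-\mu\}=o(r_n).\tag{3.3}$$

Let $Z_\theta$ be the left side of (3.3), truncated to $[-r_n,r_n]$. Put $\mathcal T=\int J(\theta)E_\gamma Z_\theta\,d\theta$.

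Let $J_n$ be the convolution of $J$ with the law of $\gamma/\sqrt n$, restricted to $|\gamma|\le L$. Bounded variation gives $\int|J_n-J|\le C/\sqrt n$. Up to a nonrandom constant and an error $O(n^{-5})$, w.o.p.

$$\mathcal T-\mathcal R_n=\sqrt n\int(J_n-J)\,c'(\hat\beta-\beta-B_n)\,d\theta.$$

The right side is $O(L/\sqrt n)$ by Theorem 2.1. The constant does not depend on the choice of solutions. Taking expectations for the choice that defines $B_n$ identifies it, and gives

$$\mathcal R_n=\mathcal T-E\mathcal T+O(L/\sqrt n)\quad\text{w.o.p.}\tag{3.4}$$

We must bound $\operatorname{Cov}(Z_\theta,Z_{\theta'})$, computed with independent $\gamma$ and $\gamma'$. Suppose that $d=\theta'-\theta\ge L^2s_n$, and place windows of width $s=d/L^2$ at the two levels. The observations outside both windows fall into three groups: below, between and above. W.o.p. each group has at least $nd/C$ members. The pair $(Z_\theta,Z_{\theta'})$ is a function of the data in the windows and of the two tilts $(\zeta,\zeta')$ for width $s$.

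Define a new law $Q$ by two changes. First make the $e_i$ in the three groups Gaussian. By (2.1), this alters the law of the three group sums by $O(L\sqrt{p/(nd)})$ in total variation. Given the grand total of these sums, their two partial sums form a Gaussian bridge. Hence the slope parts of $(\zeta,\zeta')$ have joint conditional covariance at least $(d/C)I$. Second, replace $\gamma\bar x$ and $\gamma'\bar x$ by $\gamma\iota$ and $\gamma'\iota$. Conditionally this is a shift of the mean, and it costs a further $O(\sqrt{p/(nd)})$ in total variation. Therefore

$$|\operatorname{Cov}_P(Z_\theta,Z_{\theta'})-\operatorname{Cov}_Q(Z_\theta,Z_{\theta'})|\le Cr_n^2L\sqrt{p/(nd)}.\tag{3.5}$$

Under $Q$, each level yields a Gaussian scheme for both widths $s_n$ and $s$. By (b) for width $s_n$, the left side of (3.3) is w.o.p. within $o(r_n)$ of a constant. That constant is $o(r_n)$, because (3.3) holds under $P$ and the total variation distance tends to zero. So w.o.p. the truncation is inactive under $Q$ too. By (a) for width $s$, the two local objectives agree near the width-$s$ solution, so the two solutions coincide w.o.p.

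Condition on the group labels, the rows in the windows and the remaining $v_i$. Under $Q$ the pair $(\zeta,\zeta')$ is then normal with covariance at least $(d/C)I\succeq4sI$. We can therefore make the decomposition (2.5) at both levels at once, with independent variables $g_i$ in the two windows.

Given also $(\zeta_1,\zeta_1')$, the variables $Z_\theta$ and $Z_{\theta'}$ are independent. The near part of $S$ has conditional mean zero. Hence (c) shows that each conditional mean is w.o.p. within $CL^3s_n/\sqrt s$ of a constant, and

$$|\operatorname{Cov}_Q(Z_\theta,Z_{\theta'})|\le CL^8s_n^2/d.\tag{3.6}$$

For $d<L^2s_n$ use the trivial bound $r_n^2$. Integrating this bound, (3.5) and (3.6) gives

$$\operatorname{Var}\mathcal T\le C\{r_n^2L^2s_n+r_n^2L\sqrt{p/n}+L^9s_n^2\}\le C(p/n)L^{15}\le Cr_n^4.$$

The theorem follows from (3.4). □

We turn to standard errors for the trimmed mean $\tilde\beta_\alpha$, with $\epsilon\le\alpha<1/2$. Koenker and Portnoy proposed a Winsorized variance computed from $\hat Q(\theta)=\bar x'\hat\beta(\theta)$. We use the following version, which does not presume symmetry:

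$$\hat\sigma^2=(1-2\alpha)^{-2}\operatorname{Var}_V\hat Q(V).$$

Here $V$ is a uniform variable on $(0,1)$ moved to the nearest point of $[\alpha,1-\alpha]$.

*Corollary 3.1.* In model (1.1), assume X1, X2, F and $p(\log n)^{20}/n\to0$. Suppose either that $F$ is symmetric about zero, or that X4 holds and $c$ is a slope contrast. Then

$$\frac{c'(\tilde\beta_\alpha-\beta)}{\hat\sigma\{c'(X'X)^{-1}c\}^{1/2}}\to N(0,1)\quad\text{in law},$$

where $X$ is the design matrix. In particular, this holds for all slope contrasts of a log-concave design, with no symmetry or moment condition on the errors.

*Proof.* We have $|\bar x|=O_p(1)$, so Lemma 2.1 shows that $\hat Q(\theta)-\bar x'\beta\to F^{-1}(\theta)$ in probability, uniformly on $\Theta$. Thus $\hat\sigma^2$ converges to $(1-2\alpha)^{-2}\operatorname{Var}F^{-1}(V)$, which is positive and equals (3.2). The matrix Bernstein inequality gives $\|n^{-1}X'X-I\|\to0$ in probability. Apply Theorem 3.1. □

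*Remark.* Two questions are not settled here. First, outside the two cases of Theorem 3.1 we bound the shift $B_{n,\nu}$ but do not estimate it. Second, all the results require trimming. Koenker and Portnoy conjectured that $\int_0^1\hat\beta(\theta)\,d\theta$ has the limiting behavior of least squares. In the dimensions considered here, that would require control of levels of order $p/n$, which our argument does not reach.

## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* 213, 4–29.

Bobkov, S.G., Chistyakov, G.P. and Götze, F. (2014). Fisher information and the central limit theorem. *Probability Theory and Related Fields* 159, 1–59. Numbering as in arXiv:1204.6650.

Courtade, T.A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 55, 777–790.

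El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

He, X., Pan, X., Tan, K.M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics* 232, 367–388.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis* 73, 120–135.

Huber, P.J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1, 799–821.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* 38, 1323–1342.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

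Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Koenker, R. and Portnoy, S. (1986). L-estimation for linear models. BEBR Faculty Working Paper 1263, University of Illinois.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* 25, 256–306.

Lei, L., Bickel, P.J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* 172, 983–1079.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics* 17, 382–400.

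Portnoy, S. (1985). Asymptotic behavior of M estimators of p regression parameters when p²/n is large; II. Normal approximation. *Annals of Statistics* 13, 1403–1417.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. *Statistical Science* 12, 279–300.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory* 64, 5592–5628.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Welsh, A.H. (1989). On M-processes and M-estimation. *Annals of Statistics* 17, 337–361.
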